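\documentclass[12pt]{amsart}

\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Leveling the field]{Leveling the field: The price of a fair prize \\ when sample sizes differ}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A prize for the highest average test score favors small schools. Evans, Rivest and Stark observed that the bias disappears if every school is cut down to the size of the smallest. They asked for a better method that remains fair and valid, so that equally good schools are equally likely to win and a better school is always more likely to win than a worse one.

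We construct such a method for any number $n$ of schools of any sizes. It is exactly fair and valid, yet it gives the prize to the leader in the full data whenever the lead exceeds a constant times $\sqrt{\log(nN)}$ standard errors, where $N$ is the largest size. For Gaussian and for pass/fail scores, its error exponent is the best that a valid method can have. A version that is fair and valid for every score distribution attains the best exponent up to a constant factor in regular location families. The exponent of subsampling can be smaller by an arbitrarily large factor.

Validity does have a price: a single small school can force a margin of order $\sqrt{\log n}$. In a model with two sizes of school we find the sharp threshold at which a valid method can recognize the best school. It lies exactly halfway between the thresholds for the highest-average rule and for subsampling.
\end{abstract}

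\maketitle

\section{Introduction}

Suppose that a state wants to give a prize to its best school. If the prize goes to the highest average score, then small schools win too often, because their averages fluctuate the most \cite{Wai07}. Evans, Rivest and Stark \cite{ERS} made this precise: among three or more equally good schools with Gaussian scores, the chance of winning decreases strictly with size.

Appendix~C of \cite{ERS} asks how the prize ought to be awarded. A method is called \emph{fair} if all schools have the same chance when all are equally good. It is called \emph{valid} if, of any two schools, the better one has the greater chance. The method proposed there, credited to Alex Rivest, compares the averages of random subsamples that all have the size of the smallest school. It is fair and valid, but one school of ten students obliges it to judge every school in the state by ten students. The appendix raises the question of maximizing the chance that the best school wins, and leaves open the problem of finding a better method that is fair and valid.

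To state our answer, label the schools by $[n]:=\{1,\ldots,n\}$ and let $\theta_i$ be the quality of school $i$. A \emph{rule} is a measurable map $\delta=(\delta_1,\ldots,\delta_n)$ from the data to the probability vectors on $[n]$. School $i$ wins with probability $p_i(\theta):=\bE_\theta[\delta_i]$. Validity means that $\theta_i>\theta_j$ implies $p_i>p_j$. We call a rule \emph{order-preserving} if
\[
\sgn\bigl(p_i(\theta)-p_j(\theta)\bigr)=\sgn(\theta_i-\theta_j)
\quad\text{for all $\theta$, $i$ and $j$.}
\]
An order-preserving rule is fair and valid. Conversely, a valid rule is order-preserving whenever the $p_i$ are continuous in $\theta$.

This last observation shows where the difficulty lies. A valid rule must satisfy $p_i=p_j$ identically on each of the $\binom n2$ hyperplanes $\theta_i=\theta_j$. Subsampling obtains these identities from symmetry. A rule that uses samples of unequal sizes has no such symmetry.

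Suppose that the school averages $X_i\sim\mathcal N(\theta_i,\sigma_i^2)$ are independent, with known variances. Write $a$ for the best school and put
\begin{equation}\label{E:ZL}
Z:=\min_{\ell\ne a}\frac{\theta_a-\theta_\ell}{\sqrt{\sigma_a^2+\sigma_\ell^2}},
\qquad
L:=\log\frac{n\,\sigma_{\max}^2}{\sigma_{\min}^2}.
\end{equation}
We construct one order-preserving rule such that, at every $\theta$ with a unique best school,
\begin{equation}\label{E:sandwich}
\Phi(-Z)\le 1-p_a\le n\,\Phi\bigl(33\sqrt L-Z\bigr),
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. The lower bound holds for every valid rule, and also for the highest-average rule. Thus when $Z^2/L\to\infty$ our rule has the optimal error exponent $Z^2/2$, and exact validity costs nothing to first order. We prove the corresponding result for pass/fail scores. In the original model of \cite{ERS}, where the score distribution is unknown, we obtain exact validity and lose only a constant factor in the exponent.

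Informally, the rule gives the prize to a clear leader if there is one, and holds a lottery otherwise. A uniform lottery would leave in place the slightly different chances that equally good schools have of being clear leaders. We show that the lottery can be weighted so as to repay these differences exactly, for all values of the unknown qualities at once.

The selection problem has a long history, going back to \cite{BG52,Bec54}. With equal variances, choosing the highest Gaussian average is uniformly best among rules that treat the labels symmetrically \cite{BG52}. Gupta and Miescke \cite{GM88} showed that for $n\ge3$ and unequal variances it is not even minimax for zero--one loss. Later work on selection with unequal variances treats empirical Bayes rules \cite{GK23}, expected reward \cite{ADMPZ}, and parity between groups \cite{EGGL}. None of these requires the ordering of the $p_i$ to be correct at every $\theta$.

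Closer in spirit is the work of Joseph, Kearns, Morgenstern and Roth \cite{JKMR} on bandits. They require that a worse arm not be favored over a better one, except on an event of small probability, and they achieve this by a uniform lottery among arms linked to the leader by overlapping confidence intervals. The idea of a margin backed by a lottery is therefore not new. Their type of guarantee orders the $p_i$ only up to an additive error, whereas validity allows no error. We know of no earlier solution of the problem in \cite{ERS} for $n\ge3$.

\emph{This paper determines how reliably the best school can be found by a rule that is exactly fair and valid.}

Section~\ref{S:example} solves a Gaussian example with two sizes of school, which shows that a term of order $\sqrt{\log n}$ in \eqref{E:sandwich} is unavoidable. Section~\ref{S:main} contains the general construction, for exponential families on the integers. Section~\ref{S:Gaussian} deduces \eqref{E:sandwich}. Section~\ref{S:applications} treats pass rates and then scores with an unknown distribution.

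\section{Motivating Gaussian example}\label{S:example}

The problem is already interesting when the large schools are so large that their qualities are known. Let $S\subset[n]$ be a set of $M$ small schools, $1\le M<n$. We observe independent $X_s\sim\mathcal N(\theta_s,1)$ for $s\in S$, and we observe $X_i=\theta_i$ for $i\notin S$.

\begin{proposition}\label{P:threshold}
Let $n\to\infty$ with $M=n^{\alpha+o(1)}$, where $0\le\alpha\le1$, and put $\lambda:=\sqrt{2\log n}$. Fix $r>0$. Let $\theta^*$ give quality $r\lambda$ to one school $a\notin S$ and quality $0$ to all the others.
\begin{enumerate}
\item[(a)] If $r>(1+\sqrt\alpha)/2$, then $p_a(\theta^*)\to1$ for a sequence of order-preserving rules that does not depend on $a$ or $r$.
\item[(b)] If $r<(1+\sqrt\alpha)/2$, then $p_a(\theta^*)\to0$ for every sequence of valid rules. This remains true if the schools outside $S$ are observed with independent Gaussian noise of any variances.
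\end{enumerate}
\end{proposition}

\begin{proof}
(a) The number $\theta^+:=\max_{i\notin S}\theta_i$ is observed. Set
\[
c_\pm:=\theta^+\pm\frac{1-\sqrt\alpha}{2}\lambda,\qquad
v(t):=\frac{\Phi(t-c_+)}{\Phi(c_--t)},\qquad
V:=\sum_{i\notin S}v(\theta_i).
\]
The function $v$ is strictly increasing and $v(\theta^+)=1$, so $V\ge1$.

If every small school scores below $c_-$, choose $i\notin S$ with probability $v(\theta_i)/V$. If one small school scores above $c_+$ and all the other small schools score below $c_-$, choose that school with probability $1/V$. In every case, divide any unassigned probability equally among the $n$ schools. Then for every school $i$, small or large,
\[
p_i(\theta)=\frac{v(\theta_i)}{V}\prod_{s\in S}\Phi(c_--\theta_s)+u(\theta),
\]
where $u(\theta)\ge0$ does not depend on $i$. Hence the rule is order-preserving.

At $\theta^*$, the ratios $c_-/\lambda$ and $c_+/\lambda$ are constants that exceed $\sqrt\alpha$ and $1$, respectively. Therefore $\Phi(c_-)^M\to1$ and $V\le1+n\Phi(-c_+)/\Phi(c_-)\to1$, which gives $p_a(\theta^*)\to1$.

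(b) Let $s\in S$. The winning probabilities are continuous in $\theta_s$, so validity gives $p_j=p_s$ whenever $\theta_j=\theta_s$. No school is worse than $s$ at $\theta^*$, and hence $p_s(\theta^*)\le1/n$.

Obtain $\theta^s$ from $\theta^*$ by raising the quality of $s$ to $r\lambda$, so that $s$ ties with $a$. Since $r<1$, the Neyman--Pearson lemma gives
\[
p_a(\theta^s)=p_s(\theta^s)\le\Phi\bigl(r\lambda+\Phi^{-1}(1/n)\bigr)=n^{-(1-r)^2+o(1)}.
\]

Suppose that $\alpha<1$, and fix a real number $b<\sqrt\alpha$. Under $\theta^*$, the probability that $X_s>b\lambda$ for some $s\in S$ tends to one. On the event $\{X_s>b\lambda\}$ the likelihood ratio of $\theta^s$ to $\theta^*$ is at least $n^{2rb-r^2}$. Thus
\[
p_a(\theta^*)\le o(1)+n^{r^2-2rb}\sum_{s\in S}p_a(\theta^s)
\le o(1)+n^{\alpha-1+2r(1-b)+o(1)}.
\]
As $b\uparrow\sqrt\alpha$, the number $\alpha-1+2r(1-b)$ tends to $(1-\sqrt\alpha)(2r-1-\sqrt\alpha)$, which is negative. This proves the claim for $\alpha<1$.

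If $\alpha=1$, apply the same argument to a subset of $S$ of size $\lfloor n^{\alpha'}\rfloor$, where $\alpha'<1$ and $r<(1+\sqrt{\alpha'})/2$. At no point did we use that the remaining schools are observed exactly.
\end{proof}

\begin{remark}
The largest of $n^{\alpha+o(1)}$ independent standard Gaussians is $(\sqrt\alpha+o_{\bP}(1))\lambda$. The critical value of $r$ is therefore $\sqrt\alpha$ for the highest-average rule and $1$ for subsampling. The best valid rule is exactly halfway between them. In particular, if a positive fraction of the schools are small, then no valid rule improves on the threshold of subsampling, however large the best school may be.
\end{remark}

\section{Main theorem}\label{S:main}

The rule in Proposition~\ref{P:threshold} relies on knowing the qualities of the large schools. The following construction needs no such knowledge and allows arbitrary sizes. One should think of $T_\ell$ as the total score and $N_\ell$ as the size of school $\ell$.

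\begin{theorem}\label{T:main}
Let $n\ge2$ and $N_1,\ldots,N_n\ge1$. Let $T_1,\ldots,T_n$ be independent integer-valued random variables with $\bP_w\{T_\ell=t\}$ proportional to $h_\ell(t)w_\ell^t$, where $w\in(0,\infty)^n$ is unknown and the known functions $h_\ell$ satisfy:
\begin{itemize}
\item[(H1)] $h_\ell$ is positive on $I_\ell$ and zero elsewhere, where either $I_\ell=\bZ$ for all $\ell$, or the $N_\ell$ are integers and $I_\ell=\{0,\ldots,N_\ell\}$ for all $\ell$;
\item[(H2)] the ratios $\omega_\ell(t):=h_\ell(t)/h_\ell(t+1)$, defined when $t,t+1\in I_\ell$, satisfy $\omega_\ell(t+1)\ge e^{1/N_\ell}\omega_\ell(t)$ whenever both sides are defined;
\item[(H3)] $\omega_\ell(t)\le\omega_j(u)$ whenever both sides are defined and $(t+2)/N_\ell\le u/N_j$.
\end{itemize}
Put $I:=\prod_\ell I_\ell$, $N:=\max_\ell N_\ell$, $L:=\log(nN)$, $g_\ell:=\lceil6\sqrt{N_\ell L}\rceil$, $\gamma_\ell:=g_\ell/N_\ell$, and
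\[
W_a:=\Bigl\{x\in I:\ \frac{x_a}{N_a}-\frac{x_\ell}{N_\ell}\ge3(\gamma_a+\gamma_\ell)\text{ for all }\ell\ne a\Bigr\}.
\]
Then there is a rule $\delta$ such that $\delta_a=1$ on $W_a$ for every $a\in[n]$, and
\[
\sgn\bigl(p_i(w)-p_j(w)\bigr)=\sgn(w_i-w_j)\quad\text{for all $w$, $i$ and $j$.}
\]
\end{theorem}

\begin{proof}
Write $h(x):=\prod_\ell h_\ell(x_\ell)$, $w^x:=\prod_\ell w_\ell^{x_\ell}$ and $|x|:=\sum_\ell x_\ell$, and let $e_1,\ldots,e_n$ be the unit vectors. We identify a function $f$ on $\bZ^n$ with the formal series $\sum_xf(x)w^x$. Multiplication by $w_i$ then turns $f$ into $x\mapsto f(x-e_i)$. By (H2), the series $\sum_xh(x)w^x$ converges on $(0,\infty)^n$.

The sets $W_a$ are disjoint. Put
\[
U:=I\setminus\bigcup_aW_a,\qquad
\eta:=\frac{80}{n^2(nN)^{12}}\le\frac1{50n^2}.
\]
We will construct $B_1,\ldots,B_n$, supported on $I$, with three properties:
\begin{itemize}
\item[(P1)] $B_i(x)=h(x)\one\{i=a\}$ for $x\in W_a$;
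\item[(P2)] $|B_i(x)|\le5n\eta\,h(x)$ for $x\in U$;
\item[(P3)] for $i\ne j$ we have $B_i-B_j=(w_i-w_j)R_{ij}$, where $R_{ij}$ is a nonzero series with nonnegative coefficients that converges on $(0,\infty)^n$.
\end{itemize}
These suffice. Indeed, for $x\in I$ set
\[
\delta_i(x):=\frac{B_i(x)}{h(x)}+\frac1n\Bigl(1-\sum_j\frac{B_j(x)}{h(x)}\Bigr).
\]
These numbers sum to one, and on $W_a$ they equal $\one\{i=a\}$. They are nonnegative on $U$ because $5n\eta\le1/(10n)$. Finally,
\[
p_i(w)-p_j(w)=(w_i-w_j)\,\frac{\sum_xR_{ij}(x)w^x}{\sum_xh(x)w^x},
\]
and the fraction is positive.

The idea of the construction is to offset each outcome in $W_a$ against outcomes in which points have been moved from school $a$ to its rivals. Moving points from $a$ to $\ell$ does not change $w^x$ when $w_a=w_\ell$, which gives exact cancellation. It also leads to outcomes with much larger $h$, so the offsetting terms change the rule only slightly.

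\medskip
\noindent\emph{Step 1: Exact cancellation.}
Fix $a$ and write $z:=w_a$. For $c\in\bZ$ and $\ell\ne a$, let
\[
m_\ell(c):=\Bigl\lfloor\frac{N_\ell(c-1)}{N_a}\Bigr\rfloor-g_\ell .
\]
This is nondecreasing in $c$. For $J\subseteq[n]\setminus\{a\}$ with at most two elements, define
\begin{equation}\label{E:Q}
\begin{split}
Q_J^c:=\sum_y h(y)\,z^{y_a}
&\prod_{\ell\in J}\Bigl(\sum_{t=y_\ell}^{m_\ell(c)-1}w_\ell^tz^{y_\ell-t}\Bigr)\\
&\times\prod_{\ell\notin J\cup\{a\}}\bigl(w_\ell^{y_\ell}-w_\ell^{m_\ell(c)}z^{y_\ell-m_\ell(c)}\bigr),
\end{split}
\end{equation}
where the sum is over those $y\in W_a$ with $y_\ell\le m_\ell(c)-g_\ell$ for all $\ell\ne a$. The term indexed by $y$ expands into distinct monomials of total degree $|y|$, each with coefficient $\pm h(y)$. Every coefficient $Q_J^c(x)$ is therefore an absolutely convergent sum. We omit braces in the subscript $J$.

Summing a geometric progression gives $Q_J^c=(1-w_i/z)Q_{J\cup\{i\}}^c$ when $J$ has at most one element and $i\notin J\cup\{a\}$. In terms of coefficients,
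\begin{equation}\label{E:recursion}
Q_J^c(x)=Q_{J\cup\{i\}}^c(x)-Q_{J\cup\{i\}}^c(x-e_i+e_a).
\end{equation}

We now let $c$ follow the total of school $a$. For $x\in\bZ^n$ write $k:=x_a$, and for distinct $i,j\ne a$ define
\begin{align*}
b_a(x)&:=Q_\emptyset^k(x),&
\rho_{ai}(x-e_a)&:=Q_i^{k-1}(x),\\
b_i(x)&:=Q_i^k(x)-Q_i^{k-1}(x),&
\rho_{ij}(x-e_a)&:=Q_{ij}^{k-1}(x)-Q_{ij}^{k-2}(x),
\end{align*}
with $\rho_{ia}:=\rho_{ai}$. By \eqref{E:recursion},
\[
\begin{split}
b_a(x)-b_i(x)&=Q_i^{k-1}(x)-Q_i^k(x-e_i+e_a)\\
&=\rho_{ai}(x-e_a)-\rho_{ai}(x-e_i).
\end{split}
\]
Also by \eqref{E:recursion},
\[
Q_i^c(x)-Q_j^c(x)=Q_{ij}^c(x-e_i+e_a)-Q_{ij}^c(x-e_j+e_a).
\]
Subtracting the case $c=k-1$ from the case $c=k$ yields $b_i(x)-b_j(x)=\rho_{ij}(x-e_i)-\rho_{ij}(x-e_j)$. Altogether,
\begin{equation}\label{E:divisible}
b_i-b_j=(w_i-w_j)\rho_{ij}\quad\text{for all distinct }i,j\in[n].
\end{equation}

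\medskip
\noindent\emph{Step 2: The size of one contribution.}
Fix $x$, let $k=x_a$, and let $c\in\{k-2,k-1,k\}$. Suppose that $y$ contributes to $Q_J^c(x)$. Put $d_\ell:=x_\ell-y_\ell$ for $\ell\ne a$ and $d:=\sum_{\ell\ne a}d_\ell$. From \eqref{E:Q}:
\begin{itemize}
\item $y_a=k+d$, and for all $\ell\ne a$ we have $d_\ell\ge0$ and $x_\ell\le m_\ell(c)\le m_\ell(k)$;
\item if $\ell\notin J\cup\{a\}$, then $d_\ell=0$ when $x_\ell<m_\ell(c)$, and $d_\ell\ge g_\ell$ when $x_\ell=m_\ell(c)$.
\end{itemize}
Since $L\ge\log2$, we have $g_\ell\ge5$. The inequality $x_\ell\le m_\ell(k)$ thus implies
\begin{equation}\label{E:behind}
\frac{x_\ell+2}{N_\ell}\le\frac{k-1}{N_a},\qquad \ell\ne a.
\end{equation}
It follows that $x\in I$. Only the finite case needs checking. There $x_\ell\ge y_\ell\ge0$ and $k\le y_a\le N_a$, and then \eqref{E:behind} gives $k>1$ and $x_\ell<N_\ell$.

Let $G_\ell(t):=\exp(-t(t-1)/(2N_\ell))$. If $d\ge1$, then $\omega:=\omega_a(k)$ is defined. By (H3) and \eqref{E:behind}, $\omega_\ell(x_\ell-1)\le\omega$ for each $\ell$ with $d_\ell\ge1$. Hence (H2) gives
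\begin{align*}
\frac{h_a(y_a)}{h_a(k)}&=\prod_{t=0}^{d-1}\frac1{\omega_a(k+t)}\le\omega^{-d}G_a(d),\\
\frac{h_\ell(y_\ell)}{h_\ell(x_\ell)}&=\prod_{t=1}^{d_\ell}\omega_\ell(x_\ell-t)\le\omega^{d_\ell}G_\ell(d_\ell).
\end{align*}
The powers of $\omega$ cancel in the product, and so
\begin{equation}\label{E:ratio}
h(y)\le h(x)\,G_a(d)\prod_{\ell\ne a}G_\ell(d_\ell).
\end{equation}
This also holds when $d=0$.

Set $\epsilon:=(nN)^{-14}$. For every $\ell\in[n]$,
\begin{equation}\label{E:sums}
G_\ell(g_\ell)\le\epsilon,\qquad
\sum_{t\ge0}G_\ell(t)\le4\sqrt N,\qquad
\sum_{t\ge g_\ell}G_\ell(t)\le4\epsilon\sqrt N\le1.
\end{equation}
The first bound holds because $g_\ell(g_\ell-1)\ge\frac45g_\ell^2\ge28N_\ell L$. The second follows by comparison with $2+\int_0^\infty e^{-t^2/(2N)}\,dt$. The third follows from the first two and $G_\ell(g_\ell+t)\le G_\ell(g_\ell)G_\ell(t)$.

\medskip
\noindent\emph{Step 3: The corrections are small and occur only in close contests.}
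Call $x$ \emph{clear} if $x_\ell\le m_\ell(k-2)-g_\ell$ for all $\ell\ne a$. Let $C_a$ be the set of $x\in I$ that are not clear and satisfy $x_\ell\le m_\ell(k)$ for all $\ell\ne a$. We continue to assume that $c\in\{k-2,k-1,k\}$.

Suppose first that $x$ is clear. Then $Q_J^c(x)$ is the sum of $h(y)$ over all $y\in W_a$ such that $|y|=|x|$, $y_\ell\le x_\ell$ for $\ell\in J$, and $y_\ell=x_\ell$ for $\ell\notin J\cup\{a\}$. This sum \emph{does not depend on $c$}. It equals $h(x)\one_{W_a}(x)$ when $J=\emptyset$, and by \eqref{E:ratio} and \eqref{E:sums} it always lies in $[0,16Nh(x)]$.

Suppose next that $x$ is not clear. Then some $q\ne a$ has $x_q>N_q(k-3)/N_a-2g_q$, and hence
\begin{equation}\label{E:close}
\frac{x_a}{N_a}-\frac{x_q}{N_q}<\gamma_a+2\gamma_q.
\end{equation}
In particular, $x\notin W_a$. By Step~2, nothing contributes to $Q_J^c(x)$ unless $x\in C_a$. A contributing $y$ lies in $W_a$, so \eqref{E:close} forces $d/N_a+d_q/N_q>2\gamma_a+\gamma_q$. Therefore $d\ge g_a$ or $d_q\ge g_q$.

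Now sum \eqref{E:ratio} over the vectors $(d_\ell)_{\ell\ne a}$, which determine $y$. By \eqref{E:sums}, an index in $J$ contributes a factor of at most $4\sqrt N$. Every other index contributes a factor of at most $1$, because for that index either $d_\ell=0$ throughout the sum or $d_\ell\ge g_\ell$ throughout. The terms with $d\ge g_a$ therefore total at most $16N\epsilon\,h(x)$. Those with $d_q\ge g_q$ total at most $64N^{3/2}\epsilon\,h(x)$. Since $80N^{3/2}\epsilon\le\eta$, we conclude that
\[
|Q_J^c(x)|\le\eta\,h(x)\one_{C_a}(x)\quad\text{if $x$ is not clear.}
\]

Combining the two cases, for all $x\in\bZ^n$ and all distinct $i,j\in[n]$ we have
\begin{gather}
\bigl|b_i(x)-\one\{i=a\}\,h(x)\one_{W_a}(x)\bigr|\le2\eta\,h(x)\one_{C_a}(x),\label{E:b}\\
-2\eta\,h(x)\one_{C_a}(x)\le\rho_{ij}(x-e_a)\le16N\,h(x).\label{E:rho}
\end{gather}

\medskip
\noindent\emph{Step 4: Positivity.}
Define $K_a$ by
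\[
K_a(x-e_a):=2\eta\,h(x)\one_{C_a}(x).
\]
By \eqref{E:rho}, the series $\rho_{ij}+K_a$ has nonnegative coefficients and converges on $(0,\infty)^n$. We claim that for every $i\in[n]$, coefficient by coefficient,
\begin{equation}\label{E:K}
0\le w_iK_a\le2\eta\,h\one_U.
\end{equation}

The nonzero coefficients of $w_iK_a$ are the numbers $2\eta h(x)$, $x\in C_a$, placed at $x':=x-e_a+e_i$. Such an $x$ satisfies \eqref{E:behind} and \eqref{E:close}. By \eqref{E:behind}, $x'\in I$ and $x'_\ell/N_\ell<x'_a/N_a$ for all $\ell\ne a$, so $x'\notin W_\ell$. Inequality \eqref{E:close} persists at $x'$, so $x'\notin W_a$. Hence $x'\in U$, and the case $i=a$ shows that $C_a\subseteq U$. If $i\ne a$, then (H3) and \eqref{E:behind} give
\[
\frac{h(x)}{h(x')}=\frac{\omega_i(x_i)}{\omega_a(k-1)}\le1.
\]
This proves \eqref{E:K}.

Finally, let $a$ vary, and write $b_i^{(a)}$ and $\rho_{ij}^{(a)}$ for the series constructed above. Put $\kappa:=\eta\min_ih(e_i)>0$ and
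\[
B_i:=\kappa w_i+\sum_a\bigl(b_i^{(a)}+w_iK_a\bigr),\qquad
R_{ij}:=\kappa+\sum_a\bigl(\rho_{ij}^{(a)}+K_a\bigr).
\]
Each $e_i$ lies in $U$. Thus \eqref{E:b} and \eqref{E:K} give (P1), and they bound $|B_i|$ on $U$ by $(4n+1)\eta h$, which gives (P2). Property (P3) follows from \eqref{E:divisible} and the choice of $K_a$.
\end{proof}

\begin{remark}\label{R:fallback}
On $U$ the rule is close to a uniform lottery, but almost all of this lottery can be replaced by something more useful. Suppose that a second order-preserving rule is available, based on independent data from the same schools. On $U$, choose $i$ with probability $B_i/h+5n\eta$, and let the second rule decide with the remaining probability, which is at least $1-800(nN)^{-12}$. This adds to $p_i-p_j$ a nonnegative multiple of the corresponding difference for the second rule, so the conclusions of the theorem still hold. For instance, one may split each school in half, settle clear cases with the first halves, and settle close ones by subsampling the second halves.
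\end{remark}

\begin{remark}
In the finite case, $\delta(x)$ can be evaluated with a number of arithmetic operations that is polynomial in $n$ and $N$. All contributions to $Q_J^c(x)$ have the same sign. Once $y_a$ is fixed, the other $y_\ell$ range over intervals subject only to a prescribed sum. The total for that $y_a$ is therefore a coefficient in a product of $n-1$ polynomials in one variable.
\end{remark}

\section{Gaussian random variables}\label{S:Gaussian}

Theorem~\ref{T:main} applies to Gaussian averages after we condition on their fractional parts. We use the following bounds, which hold because $L\ge\log2$ and $N_\ell\ge1$:
\begin{equation}\label{E:gamma}
1/N_\ell\le1.21\sqrt{L/N_\ell},\qquad \gamma_\ell\le7.21\sqrt{L/N_\ell}.
\end{equation}

\begin{corollary}\label{C:Gaussian}
Let $X_i\sim\mathcal N(\theta_i,\sigma_i^2)$, $i\in[n]$, be independent, with known $\sigma_i>0$, and let $L$ be as in \eqref{E:ZL}. There is an order-preserving rule that chooses school $i$ whenever
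\[
X_i-X_\ell\ge23\sqrt L\,(\sigma_i+\sigma_\ell)\quad\text{for all }\ell\ne i.
\]
If $a$ is the unique best school and $Z$ is as in \eqref{E:ZL}, then this rule has $1-p_a\le n\Phi(33\sqrt L-Z)$, while every valid rule has $1-p_a\ge\Phi(-Z)$. Consequently, along any sequence of problems with $Z^2/L\to\infty$, the rule has the optimal exponent
\[
-\log(1-p_a)=(1+o(1))\,Z^2/2.
\]
\end{corollary}

\begin{proof}
Put $\sigma:=\sigma_{\max}$ and $N_\ell:=\sigma^2/\sigma_\ell^2\ge1$, so that the two definitions of $L$ agree. Write $N_\ell X_\ell/\sigma=T_\ell+f_\ell$ with $T_\ell\in\bZ$ and $f_\ell\in[0,1)$. The left side is Gaussian with mean $N_\ell\theta_\ell/\sigma$ and variance $N_\ell$. Given $f=(f_1,\ldots,f_n)$, the $T_\ell$ are therefore independent and have the form required by Theorem~\ref{T:main}, with $I_\ell=\bZ$, $w_\ell=e^{\theta_\ell/\sigma}$, and
\[
h_\ell(t)=\exp\Bigl(-\frac{(t+f_\ell)^2}{2N_\ell}\Bigr),\qquad
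\omega_\ell(t)=\exp\Bigl(\frac{t+f_\ell+\frac12}{N_\ell}\Bigr).
\]
Conditions (H1)--(H3) are immediate.

Apply the theorem for each $f$. The formulas for the rule are measurable in $f$. The rule is order-preserving conditionally on $f$, and hence unconditionally. Since
\[
\frac{T_i}{N_i}-\frac{T_\ell}{N_\ell}\ge\frac{X_i-X_\ell}{\sigma}-\frac1{N_i},
\]
the stated margin implies $T\in W_i$ by \eqref{E:gamma}. The upper bound on $1-p_a$ follows from a union bound and $23(\sigma_a+\sigma_\ell)\le33\sqrt{\sigma_a^2+\sigma_\ell^2}$.

For the lower bound, let $\ell$ attain the minimum in \eqref{E:ZL}. Obtain $\theta'$ by replacing both $\theta_a$ and $\theta_\ell$ with their average weighted by $\sigma_a^{-2}$ and $\sigma_\ell^{-2}$. Then $\sum_i(\theta_i-\theta_i')^2/\sigma_i^2=Z^2$. By continuity, a valid rule has $p_a(\theta')=p_\ell(\theta')\le\frac12$. The Neyman--Pearson lemma gives $p_a(\theta)\le\Phi(Z)$. The last assertion follows from the two bounds because $\log n\le L$.
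\end{proof}

\begin{remark}\label{R:compare}
Subsampling replaces every $\sigma_\ell$ by $\sigma_{\max}$. Its error probability is thus at least $\Phi(-Z_0)$, where
\[
Z_0:=\min_{\ell\ne a}\frac{\theta_a-\theta_\ell}{\sqrt2\,\sigma_{\max}}\le Z.
\]
For example, take three schools. Let the best two differ in quality by $\Delta$ and be $K$ times as large as the third, which trails the best by at least $\sqrt K\Delta$. Then $Z^2=KZ_0^2$, so our rule multiplies the error exponent by $K$.
\end{remark}

\begin{remark}
The order of the margin cannot be reduced in general. Take $\sigma_s=1$ for one school and $\sigma_\ell=1/n$ for all the others, so that $L=3\log n$. Suppose that for all large $n$ some valid rule chose $i$ whenever $X_i-X_\ell\ge C\sqrt{\log n}\,(\sigma_i+\sigma_\ell)$ for all $\ell\ne i$, where $0<C<1/\sqrt2$. Pick $r$ with $C/\sqrt2<r<\frac12$. At the configuration $\theta^*$ of Proposition~\ref{P:threshold}, the best school clears this margin with probability tending to one. That contradicts part~(b) of the proposition with $\alpha=0$.
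\end{remark}

\section{Applications}\label{S:applications}

In this section $N_\ell$ is the number of students at school $\ell$ and $L=\log(nN)$. In statements about the error probability, $a$ is the unique best school and
\[
H_\ell:=\bigl(1/N_a+1/N_\ell\bigr)^{-1}.
\]

\subsection{Pass rates}

Schools are often compared by the fraction of their students who pass a test, and hospitals by the fraction of their patients who recover. Let $T_\ell$ be independent binomial random variables with parameters $N_\ell$ and $\theta_\ell\in(0,1)$. Write $\kl(u,v)$ for the relative entropy of the Bernoulli$(u)$ law with respect to the Bernoulli$(v)$ law, and put
\[
\cE_\ell:=\min_u\bigl[N_a\kl(u,\theta_a)+N_\ell\kl(u,\theta_\ell)\bigr],\qquad
\cE:=\min_{\ell\ne a}\cE_\ell .
\]

\begin{corollary}\label{C:binomial}
For any sizes there is an order-preserving rule with
\begin{equation}\label{E:Hoeffding}
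1-p_a\le\sum_{\ell\ne a}\exp\Bigl(-2\bigl(\sqrt{H_\ell}\,(\theta_a-\theta_\ell)-31\sqrt L\bigr)_+^2\Bigr).
\end{equation}
Consider any sequence of problems in which all the $\theta_\ell$ stay in a fixed interval $[\beta,1-\beta]$, $\beta>0$, and $\cE/L\to\infty$. Then this rule has $-\log(1-p_a)=(1+o(1))\cE$, and every valid rule has $-\log(1-p_a)\le(1+o(1))\cE$.
\end{corollary}

\begin{proof}
Take $h_\ell(t)=\binom{N_\ell}{t}$ and $w_\ell=\theta_\ell/(1-\theta_\ell)$, so that $\omega_\ell(t)=(t+1)/(N_\ell-t)$. Condition (H2) holds because
\[
\frac{\omega_\ell(t+1)}{\omega_\ell(t)}\ge\frac{N_\ell-t}{N_\ell-t-1}\ge e^{1/N_\ell}.
\]
For (H3), note that $\omega_\ell(t)$ is the odds corresponding to the probability $(t+1)/(N_\ell+1)$, and that the premise of (H3) gives
\[
\frac{t+1}{N_\ell+1}\le\frac{t+2}{N_\ell}\le\frac u{N_j}\le\frac{u+1}{N_j+1}.
\]
Thus Theorem~\ref{T:main} applies. Put $D_\ell:=T_a/N_a-T_\ell/N_\ell$. By \eqref{E:gamma}, the rule chooses $a$ whenever $D_\ell\ge31\sqrt{L/H_\ell}$ for all $\ell\ne a$. Hoeffding's inequality gives \eqref{E:Hoeffding}.

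Now fix $\ell\ne a$. The minimizer $u$ in the definition of $\cE_\ell$ satisfies
\[
(N_a+N_\ell)\logit u=N_a\logit\theta_a+N_\ell\logit\theta_\ell.
\]
Obtain $\theta'$ by replacing both $\theta_a$ and $\theta_\ell$ with $u$. Direct calculation gives
\[
\frac{d\bP_\theta}{d\bP_{\theta'}}=\exp(-\cE_\ell+\mu D_\ell),\qquad
\mu:=H_\ell(\logit\theta_a-\logit\theta_\ell)>0.
\]
By Pinsker's inequality, $\cE_\ell\ge2H_\ell(\theta_a-\theta_\ell)^2$. Hence $\mu\le C\sqrt{H_\ell\cE_\ell}$ with $C:=1/(\beta(1-\beta))$. It follows that our rule satisfies
\[
1-p_a\le\sum_{\ell\ne a}\exp\bigl(-\cE_\ell+31C\sqrt{L\cE_\ell}\bigr).
\]

Under $\theta'$, any valid rule has $\bE_{\theta'}[1-\delta_a]\ge\frac12$. Also $D_\ell$ has mean $0$ and variance at most $1/(4H_\ell)$, so $\bP_{\theta'}\{D_\ell<-H_\ell^{-1/2}\}\le\frac14$. Changing measure on the complementary event gives
\[
1-p_a(\theta)\ge\tfrac14\exp\bigl(-\cE_\ell-C\sqrt{\cE_\ell}\bigr).
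\]
The last two displays imply the asymptotic statements.
\end{proof}

\subsection{Scores with an unknown distribution}

We return to the model in which the problem was posed. The $j$th student at school $i$ scores $s_i+\xi_{ij}$, where $s_i$ is the effect of the school and the $\xi_{ij}$ are IID with an unknown distribution $F$. Write $F_s$ for the law of $s+\xi_{11}$, and put
\[
Z:=\min_{\ell\ne a}\sqrt{H_\ell}\,(s_a-s_\ell).
\]

\begin{corollary}\label{C:free}
There is a rule, depending only on $N_1,\ldots,N_n$, with the following properties.
\begin{enumerate}
\item[(a)] For every $F$ it is order-preserving in $(s_1,\ldots,s_n)$, and hence fair and valid.
\item[(b)] For every $F$ and $A>0$ there is $c=c(F,A)>0$ such that, if all the effects lie in $[-A,A]$, then
\[
1-p_a\le n\exp\bigl(-2(cZ-31\sqrt L)_+^2\bigr).
\]
\end{enumerate}
Conversely, suppose that the relative entropy of $F_t$ with respect to $F_s$ is at most $C_F(t-s)^2$ for all $s$ and $t$. Then every rule that is valid for this $F$, even one that uses knowledge of $F$, has
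\[
1-p_a\ge\tfrac14\exp(-2C_FZ^2).
\]
\end{corollary}

\begin{proof}
Let $\psi(x):=1/(1+e^{-x})$. Independently for each student, record a pass with probability $\psi$ of that student's score. The numbers of passes are independent and binomial, with success probabilities $\theta(s_i)$, where $\theta(s):=\bE[\psi(s+\xi_{11})]\in(0,1)$. Apply the rule of Corollary~\ref{C:binomial} to these numbers.

The derivative $\bE[\psi'(s+\xi_{11})]$ of $\theta$ is continuous and strictly positive, which proves (a). Part (b) follows from \eqref{E:Hoeffding}, with $c$ the minimum of this derivative on $[-A,A]$.

For the converse, let $\ell$ attain the minimum defining $Z$. Obtain $s'$ by replacing both $s_a$ and $s_\ell$ with $(N_as_a+N_\ell s_\ell)/(N_a+N_\ell)$. The law of the data under $s'$ has relative entropy at most $C_FZ^2$ with respect to the law under $s$. By Pinsker's inequality the $p_i$ are continuous, so a valid rule has $1-p_a(s')\ge\frac12$. The data processing inequality now gives
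\[
C_FZ^2\ge\kl\bigl(1-p_a(s'),\,1-p_a(s)\bigr)\ge\frac12\log\frac1{1-p_a(s)}-\log2. \qedhere
\]
\end{proof}

\begin{remark}
The lower bound applies to subsampling with every $N_\ell$ replaced by the smallest size. Hence, as in Remark~\ref{R:compare}, the rule of Corollary~\ref{C:free} can improve the exponent by an arbitrarily large factor.

The proof of (a) does not require the schools to differ by a shift. If each school has its own score distribution, then two schools with the same distribution have the same chance of winning, and a school whose distribution strictly stochastically dominates that of another has the greater chance.
\end{remark}

\section{Discussion and Conclusions}

Removing small-school bias exactly does not require discarding the data of the large schools. A fair and valid rule can follow the full data whenever the leader is ahead by a constant times $\sqrt L$ standard errors, and in the Gaussian and binomial models it then has the optimal error exponent. Proposition~\ref{P:threshold} explains why a margin is needed. A valid rule must treat a large school as it would treat a small school of the same quality, so uncertainty about even one school affects the chances of all the others. For Gaussian scores with a variance ratio at most polynomial in $n$, our upper and lower bounds on the worst-case margin both have order $\sqrt{\log n}$.

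These results have limits. We have not optimized the numerical constants, and they are too large for typical school data. We do not claim that our rule improves on subsampling at every parameter value; for close contests the combination in Remark~\ref{R:fallback} is the more sensible form of it. We have not determined the best constant in the margin, whether $L$ can always be replaced by $\log n$, or whether a rule that is valid for every $F$ can attain the exact Gaussian exponent. It would also be of interest to extend the construction from a single prize to a complete ranking.

\end{document}
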